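# One inequality for bias and variance: A short proof of the regression bound for data augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a linear model with data augmentation (DA) amounts to Tikhonov regularization with a penalty that depends on the sample. Lin, Kaushik, Dyer and Muthukumar bounded the resulting test error in terms of the effective ranks of a transformed covariance. Their proof extends the ridge analysis of Tsigler and Bartlett, which solves separately for the leading and trailing coordinates of the estimator. We give a short, self-contained proof with no such block computation. The triangle inequality gives a one-sided comparison between the population and sample covariances, and both the bias and the variance are read off from it. The only outside tools are the scalar Bernstein inequality and a net on the sphere. The argument lowers the condition-number factor in the bias from $L^4$ to $L^2$, and it extends to biased augmentations in a few lines.

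## 1 Introduction

Augmentations such as masking and noise injection regularize a linear model by different amounts in different directions. The main theorem of Lin et al. [9, Theorem 1] quantifies this effect in both the underparameterized and overparameterized regimes. It bounds the mean squared error (MSE) by the bias and variance of an associated ridge estimator, plus an approximation error due to the randomness of the penalty.

Almost all of the difficulty lies in the bias and variance. Following Tsigler and Bartlett [13], the original proof splits the estimator into a *head*, along the top $k$ eigenvectors, and a *tail*. It derives an equation for the head, treats the tail with the Woodbury formula, and estimates how each part of the signal and the noise affects each part of the estimator.

We show that the estimator need not be split. Let $X$ be the design of the ridge problem, $\Sigma$ its covariance, and $a$ the largest eigenvalue of the regularized Gram matrix of the tail features. With high probability,

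$$
n\|v\|_\Sigma^2\le 6\left(\|Xv\|^2+a\|v\|^2\right)\qquad\text{for every } v\in\mathbb R^p. \tag{1}
$$

The right side involves only fitted values and the Euclidean norm, which are the two quantities that ridge regression controls.

### 1.1 Main contributions

- We prove the theorem of [9] without using any earlier risk bound or any lemma of that paper. The statement is in Section 4.2, and the entire proof is in Appendices A, B.1 and B.2.
- We improve the dependence on the condition number $L$ of the tail Gram matrix. The factor $L^4$ in the bias becomes $L^2$ for the head and $L$ for the tail. The term $L^2k/n$ in the variance becomes $Lk/n$.
- In Section 4.3 we obtain from (1) a cleaner form of the bound for biased augmentations [9, Theorem 2].

### 1.2 Notation

There are $n$ samples in dimension $p$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The eigenvalues of a symmetric matrix $Q$ are $\mu_1(Q)\ge\mu_2(Q)\ge\cdots$. A random vector $w$ is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\langle w,u\rangle^2/\sigma^2)\le2$ for every unit vector $u$. The symbol $\lesssim$ hides only absolute constants.

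## 2 Related Work

We first place the theorem within the study of DA, and then compare proofs of the ridge bounds behind it.

### 2.1 Data augmentation

Bishop [3] identified noise injection with Tikhonov regularization. Lin et al. [9] treat general stochastic augmentations. We keep their reduction to ridge regression, and our treatment of the approximation error is their perturbation argument written in normalized coordinates. More recently, Morisset, Durmus and Hardy [11] derived deterministic equivalents for random feature regression with DA, which is a different type of guarantee.

### 2.2 Ridge regression in overparameterized models

**Analyses that split the estimator:** The effective ranks, and the division of the variance into leading and trailing coordinates, come from Bartlett et al. [1]. Tsigler and Bartlett [13] obtained the ridge bounds on which [9] builds. We borrow their condition-number hypothesis and their use of the trace to locate the eigenvalues of the tail Gram matrix. Lecué and Shang [8] give a geometric treatment of the head and tail. Barzilai and Shamir [2] extend the bounds to kernels, with the cube of a quantity similar to $L$ in the bias.

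**An earlier simplification:** McRae et al. [10] simplify the analysis by approximating the whitened head covariance and the tail Gram matrix by multiples of the identity. Their result does not give the theorem considered here. It places the signal in the head, bounds the bias by the Hilbert norm of the signal, and needs the head covariance to concentrate to accuracy of order $1/L$. Our ridge analysis has no perturbation step and needs only constant accuracy.

**One-sided covariance comparisons:** The closest idea to ours is that of Chinot and Lerasle [5]. For minimum-norm interpolation with Gaussian design, they control the prediction error by the empirical error and the Euclidean norm, as (1) does. Koehler et al. [7] prove sharp Gaussian inequalities of the same type. Comparing regularized population and sample covariances is also standard when the explicit penalty is large [4, 6], and one direction is known to suffice there (see the discussion in [12]).

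We therefore claim no novelty for the form of (1). Our contribution is its elementary derivation under the present hypotheses and the way we use it. In [5] the inequality is applied to the whole error vector, which gives a noise term that does not vanish. We apply it to the two linear maps that produce the bias and the variance, which gives the full effective-rank bounds.

## 3 Problem Setup

### 3.1 The augmented estimator

The rows of $X\in\mathbb R^{n\times p}$ are independent copies $x_1,\dots,x_n$ of $x=\Sigma^{1/2}z$, where $z$ is centered, isotropic and $\sigma_z$-sub-Gaussian. The labels are $y=X\theta^*+\varepsilon$. The noise vector $\varepsilon$ is centered, $\sigma_\varepsilon$-sub-Gaussian and independent of $X$. This includes noise with independent centered sub-Gaussian entries.

For fixed $x$, let $\mu_{\mathcal G}(x)$ and $\mathrm{Cov}_{\mathcal G}(x)$ be the mean and covariance of the random augmentation $g(x)$. Set

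$$
\hat C=\frac1n\sum_{i=1}^n\mathrm{Cov}_{\mathcal G}(x_i),\qquad C=\mathbb E\,\hat C .
$$

As in the statement of [9], $\Sigma$ and $C$ are invertible. Until Section 4.3 the augmentation is *unbiased*, meaning that $\mu_{\mathcal G}(x)=x$. The squared loss averaged over augmentations is then $\|X\theta-y\|^2+n\|\theta\|_{\hat C}^2$. Its minimizer, and the counterpart with a deterministic penalty, are

$$
\hat\theta=(X^\top X+n\hat C)^{-1}X^\top y,\qquad \bar\theta=(X^\top X+nC)^{-1}X^\top y .
$$

### 3.2 Connection to ridge regression

Define

$$
X_{\rm aug}=XC^{-1/2},\quad \Sigma_{\rm aug}=C^{-1/2}\Sigma C^{-1/2},\quad \theta_{\rm aug}=C^{1/2}\theta^*,\quad D=C^{-1/2}\hat CC^{-1/2},
$$

and let $\Delta_G=\|D-I\|$. The map $v\mapsto C^{1/2}v$ turns $\|\cdot\|_\Sigma$ into $\|\cdot\|_{\Sigma_{\rm aug}}$. It sends $\hat\theta$ and $\bar\theta$ to

$$
(X_{\rm aug}^\top X_{\rm aug}+nD)^{-1}X_{\rm aug}^\top y
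\qquad\text{and}\qquad
(X_{\rm aug}^\top X_{\rm aug}+nI)^{-1}X_{\rm aug}^\top y. \tag{2}
$$

The matrix $\Sigma_{\rm aug}^{-1/2}C^{-1/2}\Sigma^{1/2}$ is orthogonal. Hence the whitened rows of $X_{\rm aug}$ are again isotropic and $\sigma_z$-sub-Gaussian.

## 4 Main Results

### 4.1 Preliminaries

**Error metrics.** The test error is $\mathrm{MSE}=\|\hat\theta-\theta^*\|_\Sigma^2$. By the triangle inequality,

$$
\mathrm{MSE}\le3\,(\mathrm{Bias}+\mathrm{Variance}+\mathrm{Approx}), \tag{3}
$$

where

$$
\mathrm{Bias}=\|\mathbb E_\varepsilon\bar\theta-\theta^*\|_\Sigma^2,\qquad
\mathrm{Variance}=\|\bar\theta-\mathbb E_\varepsilon\bar\theta\|_\Sigma^2,\qquad
\mathrm{Approx}=\|\hat\theta-\bar\theta\|_\Sigma^2 .
$$

**Spectral quantities.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_{\rm aug}$, and let $\kappa=\lambda_1/\lambda_p$. For $0\le k<p$, let $P_k$ project onto eigenvectors $k+1,\dots,p$. Write $v_{>k}=P_kv$ and $v_{\le k}=v-v_{>k}$. The tail Gram matrix, the tail mass and the two effective ranks are

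$$
A_k=nI_n+X_{\rm aug}P_kX_{\rm aug}^\top,\qquad
\tau_k=n+\sum_{i>k}\lambda_i,\qquad
\rho_k=\frac{\tau_k}{n\lambda_{k+1}},\qquad
R_k=\frac{\tau_k^2}{\sum_{i>k}\lambda_i^2}.
$$

### 4.2 Regression with unbiased augmentations

**Theorem 1 (MSE under unbiased DA).** *There is $c>0$, depending only on $\sigma_z$, with the following property. Let $0\le k_1,k_2<p$ satisfy $k_j+1\le cn$. Suppose that with probability at least $1-\delta'$, the condition number of $A_{k_j}$ is at most $L_j$ for $j=1,2$, and $\Delta_G\le c'<1$. Then, with probability at least $1-\delta'-4/n$, the terms of (3) satisfy*

$$
\mathrm{Bias}\lesssim L_1\big\|(\theta_{\rm aug})_{>k_1}\big\|_{\Sigma_{\rm aug}}^2
+L_1^2\,\big\|(\theta_{\rm aug})_{\le k_1}\big\|_{\Sigma_{\rm aug}^{-1}}^2\,
\frac{\rho_{k_1}^2}{\lambda_{k_1+1}^{-2}+\lambda_1^{-2}\rho_{k_1}^2}, \tag{4}
$$

$$
\mathrm{Variance}\lesssim\sigma_\varepsilon^2\left(L_2\frac{k_2}{n}+L_2^2\frac{n}{R_{k_2}}\right)\log n, \tag{5}
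$$

$$
\sqrt{\mathrm{Approx}}\le\frac{\kappa^{1/2}\Delta_G}{1-c'}\left(\|\theta^*\|_\Sigma+\sqrt{\mathrm{Bias}}+\sqrt{\mathrm{Variance}}\right). \tag{6}
$$

The proof is in Appendix B.2. Since $L_j\ge1$, the bounds (4) and (5) imply those of [9], which carry $L_1^4$ and $L_2^2$ throughout. Table 1 compares the two arguments.

*Table 1: Ingredients of the two proofs.*

| Step | Proof in [9], using [13] | Present proof |
|---|---|---|
| Bias | Head equation, Woodbury formula, cross terms | Two operator norms, both from (1) |
| The term $\lambda_1^{-2}$ in (4) | Rederivation of the bias bound of [13] | $\Sigma_{\rm aug}\preceq\lambda_1I$ |
| Variance | Separate block computation, quoted from [13] | One of the same two norms, row by row |
| Concentration of the noise | Tail bound for quadratic forms | Convexity and Markov's inequality |

**How does the statement compare with the original?** It makes explicit two points that appear in the proof in [9] but not in its printed statement. Both are necessary.

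First, the range of $k_j$ is restricted. The proof in [9] needs this restriction for its singular value bound and for the results it quotes from [13], which assume $\sqrt k+\sqrt t<\sqrt n/c_x$ with $t>1$ [13, Theorem 9]. Appendix C shows that the bounds are false without it.

Second, (6) bounds the square root of Approx. This is what the approximation lemma of [9, Appendix B.1] proves, although the printed theorem omits the root. When the right side of (6) is at most $1$, the printed form follows from (6). It cannot hold in general: in a noiseless problem, scaling $\theta^*$ by $t$ multiplies Approx by $t^2$ and the right side by only $t$.

### 4.3 Regression with biased augmentations

Now let $\xi(x)=\mu_{\mathcal G}(x)-x$ be nonzero. As in [9], assume that $\mu_{\mathcal G}(x)=\bar\Sigma^{1/2}\bar z$, with $\bar\Sigma$ invertible and $\bar z$ centered, isotropic and sub-Gaussian. The estimator and the transformed quantities are now formed from the rows $\mu_{\mathcal G}(x_i)$ and from $\bar\Sigma$. The labels and the definition of the MSE do not change. Put

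$$
\mathrm{Cov}_\xi=\mathbb E\,\xi(x)\xi(x)^\top,\qquad
\Delta_\xi=\Big\|\frac1n\sum_{i=1}^n\xi(x_i)\xi(x_i)^\top-\mathrm{Cov}_\xi\Big\| .
$$

**Theorem 2 (MSE under biased DA).** *Suppose that the hypotheses of Theorem 1 hold for the design with rows $\mu_{\mathcal G}(x_i)$. Let $\mathrm{MSE}^o$ be the bound given by (3)–(6) for that design, and let $L=\min(L_1,L_2)$. With probability at least $1-\delta'-4/n$,*

$$
\sqrt{\mathrm{MSE}}\le\|\Sigma^{1/2}\bar\Sigma^{-1/2}\|\left(\sqrt{\mathrm{MSE}^o}
+\frac{\sqrt{12L}}{1-\Delta_G}\Big(\sqrt{\Delta_\xi}\,\|\theta^*\|+\|\theta^*\|_{\mathrm{Cov}_\xi}\Big)\right).
$$

The proof is in Appendix B.3. This recovers [9, Theorem 2], whose proof absorbs $L$ into the constant. The second summand there has a further factor of at least $(\|\bar\Sigma C^{-1}\|/\lambda_k)^{1/2}\ge1$, which turns out to be unnecessary.

## 5 Conclusions and Future Work

The regression bounds of [9] follow from one covariance comparison and elementary properties of the ridge map. The distribution of the design enters only through Lemma 2, so the proof applies to any design for which the estimates of that lemma hold. We have not treated the classification results of [9]. They also need lower bounds on survival and contamination, and it would be useful to have an equally short argument for those.

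## References

[1] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.

[2] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.

[3] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 1995.

[4] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 2007.

[5] G. Chinot and M. Lerasle. On the robustness of the minimum $\ell_2$ interpolator. arXiv:2003.05838.

[6] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics* 14, 2014.

[7] F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*, 2021.

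[8] G. Lecué and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.

[9] C.-H. Lin, C. Kaushik, E. L. Dyer and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. *JMLR* 25(91):1–85, 2024. arXiv:2210.05021.

[10] A. D. McRae, S. Karnik, M. A. Davenport and V. Muthukumar. Harmless interpolation in regression and classification with structured features. *AISTATS*, 2022.

[11] L. Morisset, A. Durmus and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290.

[12] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[13] A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286. Numbering follows the 2020 preprint.

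[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Appendix

## A General Auxiliary Lemmas

**Notation.** We work in the coordinates of Section 3.2, in an eigenbasis of $\Sigma_{\rm aug}$, and drop the subscript "aug". Thus $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, the labels are $y=X\theta+\varepsilon$, and $\hat\theta,\bar\theta$ are the two vectors in (2).

We use two textbook facts.

- **Bernstein's inequality** [14, Corollary 5.17 and Remark 5.18]. If $Y_1,\dots,Y_n$ are i.i.d. with $\mathbb Ee^{|Y_1|/K}\le2$, then $\mathbb P\big(|\frac1n\sum_iY_i-\mathbb EY_1|>\frac14\big)\le2e^{-c_0n}$, where $c_0>0$ depends only on $K$.
- **Nets** [14, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|Q\|\le2\max_{u\in\mathcal N}|u^\top Qu|$ for every symmetric $d\times d$ matrix $Q$.

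The next two lemmas are routine, and they contain all the concentration that we need.

**Lemma 1 (Squared norms).** *If $w$ is $\sigma$-sub-Gaussian and $B\ne0$ is a fixed matrix, then*

$$
\mathbb E\exp\left(\frac{\|Bw\|^2}{\sigma^2\|B\|_F^2}\right)\le2 .
$$

**Proof.** By the singular value decomposition, $\|Bw\|^2/\|B\|_F^2$ is a convex combination of squares $\langle w,u_j\rangle^2$ with unit vectors $u_j$. The claim follows from convexity of the exponential. ∎

**Lemma 2 (Concentration of the design).** *There is $c>0$, depending only on $\sigma_z$, such that if $k<p$ and $k+1\le cn$, then with probability at least $1-1/n$:*

- *(a) $n\|v\|_\Sigma^2\le2\|Xv\|^2$ for all $v$ supported on the first $k+1$ coordinates;*
- *(b) $\frac34\tau_k\le\frac1n\operatorname{tr}A_k\le\frac54\tau_k$;*
- *(c) $\|X\theta_{>k}\|^2\le\frac54n\|\theta_{>k}\|_\Sigma^2$;*
- *(d) $\sum_{i>k}\lambda_i\|Xe_i\|^2\le\frac54n\sum_{i>k}\lambda_i^2$.*

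**Proof.** Fix a nonzero matrix $B$ with $p$ rows. The variables $\|B^\top x_i\|^2/\|\Sigma^{1/2}B\|_F^2$ are i.i.d. with mean $1$. By Lemma 1, Bernstein's inequality applies to them with $K=\sigma_z^2$. So, outside an event of probability $2e^{-c_0n}$,

$$
\tfrac34\,n\|\Sigma^{1/2}B\|_F^2\le\|XB\|_F^2\le\tfrac54\,n\|\Sigma^{1/2}B\|_F^2 .
$$

This also holds trivially for $B=0$. The choices $B=P_k$, $\theta_{>k}$ and $\Sigma^{1/2}P_k$ give (b), (c) and (d).

For (a), take $B=\Sigma^{-1/2}u$ for each $u$ in the net of $\mathbb R^{k+1}$, padded with zeros. If $Z$ consists of the first $k+1$ columns of $X\Sigma^{-1/2}$, we get $\|Z^\top Z/n-I\|\le\frac12$, which implies (a).

The total failure probability is at most $2(9^{k+1}+3)e^{-c_0n}$. This is at most $3e^{-c_0n/2}$ when $c\le c_0/(2\log9)$. Since $n\ge1/c$, it is at most $1/n$ once $c$ is small enough. ∎

## B Proofs of Regression Results

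### B.1 The comparison lemma

Define

$$
G=XX^\top+nI,\qquad W=X^\top G^{-1}=(X^\top X+nI)^{-1}X^\top,\qquad M=I-WX=(X^\top X/n+I)^{-1}.
$$

Since $\bar\theta=Wy$, we have $\mathrm{Bias}=\|M\theta\|_\Sigma^2$ and $\mathrm{Variance}=\|W\varepsilon\|_\Sigma^2$. For a given $k$, put $a=\mu_1(A_k)$ and $b=\mu_n(G)$.

**Lemma 3 (Covariance comparison).** *If property (a) of Lemma 2 holds, then so does (1). Moreover,*

$$
\|\Sigma^{1/2}W\|^2\le\frac6n\Big(1+\frac ab\Big),\qquad
\|\Sigma^{1/2}M\Sigma^{1/2}\|\le\min\Big(\frac{6a}n,\lambda_1\Big). \tag{7}
$$

**Proof.** We have $\|XP_k\|^2\le a$. Applying (a) to $v_{\le k}$ and to $e_{k+1}$ gives

$$
\begin{aligned}
n\|v_{\le k}\|_\Sigma^2&\le2\|Xv-Xv_{>k}\|^2\le4\|Xv\|^2+4a\|v\|^2,\\
n\|v_{>k}\|_\Sigma^2&\le n\lambda_{k+1}\|v\|^2\le2\|Xe_{k+1}\|^2\|v\|^2\le2a\|v\|^2 .
\end{aligned}
$$

Adding these proves (1).

Next, $XW=I-nG^{-1}$ has norm at most $1$, and $W^\top W\preceq G^{-1}\preceq b^{-1}I$. Substituting $v=Wu$ in (1) proves the first bound in (7).

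Finally, since $a\ge n$, inequality (1) gives $\Sigma\preceq(6a/n)M^{-1}$. Also $\Sigma\preceq\lambda_1I\preceq\lambda_1M^{-1}$. The second bound follows because $\Sigma\preceq\gamma M^{-1}$ is equivalent to $\|\Sigma^{1/2}M\Sigma^{1/2}\|\le\gamma$. ∎

### B.2 Proof of Theorem 1

Conditionally on $X$, Lemma 1 and Markov's inequality show that

$$
\mathrm{Variance}\le\sigma_\varepsilon^2\,\|\Sigma^{1/2}W\|_F^2\,\log n \tag{8}
$$

with probability at least $1-2/n$. Intersect this event with the event in the hypothesis and with the events of Lemma 2 for $k_1$ and $k_2$. The intersection has probability at least $1-\delta'-4/n$, and the rest of the proof is deterministic.

Let $(k,L)$ be either pair $(k_j,L_j)$. We have $a\le L\mu_n(A_k)$ and $A_k\preceq G$, and (b) locates the average eigenvalue of $A_k$. Therefore

$$
\tfrac34\tau_k\le a\le L\min\big(b,\tfrac54\tau_k\big). \tag{9}
$$

In particular, $b\ge3\tau_k/(4L)$, and (7) gives $\|\Sigma^{1/2}W\|^2\le12L/n$.

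**Bias.** Take $(k,L)=(k_1,L_1)$ and write $M\theta=M\theta_{\le k}+\theta_{>k}-WX\theta_{>k}$. By (7), (9) and (c),

$$
\begin{aligned}
\|M\theta\|_\Sigma
&\le\|\Sigma^{1/2}M\Sigma^{1/2}\|\,\|\theta_{\le k}\|_{\Sigma^{-1}}+\|\theta_{>k}\|_\Sigma+\|\Sigma^{1/2}W\|\,\|X\theta_{>k}\|\\
&\le8L\min(\tau_k/n,\lambda_1)\,\|\theta_{\le k}\|_{\Sigma^{-1}}+\big(1+\sqrt{15L}\big)\|\theta_{>k}\|_\Sigma .
\end{aligned}
$$

Squaring gives (4), because $\tau_k/n=\lambda_{k+1}\rho_k$ and $\min(s,t)^2\le2/(s^{-2}+t^{-2})$.

**Variance.** Take $(k,L)=(k_2,L_2)$. Row $i$ of $\Sigma^{1/2}W$ is $\sqrt{\lambda_i}\,(Xe_i)^\top G^{-1}$. Bound each of the first $k$ rows by the operator norm of $\Sigma^{1/2}W$, and use $\|G^{-1}\|=1/b$ on the others. By (d),

$$
\|\Sigma^{1/2}W\|_F^2\le\frac{12Lk}{n}+\frac1{b^2}\sum_{i>k}\lambda_i\|Xe_i\|^2\le\frac{12Lk}{n}+\frac{3L^2n}{R_k}.
$$

Together with (8), this gives (5).

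**Approximation error.** Subtracting the normal equations of the two estimators in (2) gives

$$
(X^\top X+nD)(\hat\theta-\bar\theta)=n(I-D)\bar\theta .
$$

Since $X^\top X+nD\succeq n(1-\Delta_G)I$, it follows that

$$
\|\hat\theta-\bar\theta\|\le\frac{\Delta_G}{1-\Delta_G}\|\bar\theta\|. \tag{10}
$$

Passing to the $\Sigma$-norm on both sides costs a factor $\kappa^{1/2}$. Finally, $\|\bar\theta\|_\Sigma\le\|\theta\|_\Sigma+\sqrt{\mathrm{Bias}}+\sqrt{\mathrm{Variance}}$, which gives (6). ∎

**Remark (Indexing).** The notation section of [9] includes the $k$-th eigenvector in the tail Gram matrix, whereas its proofs exclude it, as we do. Theorem 1 holds under either convention. Suppose that $L$ bounds the condition number of $A_{k-1}$ instead. Then $A_k\preceq A_{k-1}\preceq G$, and interlacing gives $\mu_n(A_{k-1})\le\mu_{n-1}(A_k)\le\operatorname{tr}(A_k)/(n-1)$. So (9) holds with $\frac52$ in place of $\frac54$, and only constants change.

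### B.3 Proof of Theorem 2

In the original coordinates, the labels are $y_i=\mu_{\mathcal G}(x_i)^\top\theta^*+\varepsilon_i+u_i$, where $u_i=-\xi(x_i)^\top\theta^*$. By the definition of $\Delta_\xi$,

$$
\|u\|^2/n\le\Delta_\xi\|\theta^*\|^2+\|\theta^*\|_{\mathrm{Cov}_\xi}^2 .
$$

The estimator is linear in the labels. The proof of Theorem 1 used nothing about $D$ beyond $\|D-I\|=\Delta_G\le c'$. On the same event, the estimator computed from $y-u$ therefore has $\bar\Sigma$-norm error at most $\sqrt{\mathrm{MSE}^o}$.

In the transformed coordinates, the contribution of $u$ is $v=(X^\top X+nD)^{-1}X^\top u$. From $\|Xv\|^2\le v^\top(X^\top X+nD)v=\langle Xv,u\rangle$ we get $\|Xv\|\le\|u\|$. Inequality (10), with $u$ as the label vector, gives

$$
\|v\|\le\frac{\|Wu\|}{1-\Delta_G}\le\frac{\|u\|}{(1-\Delta_G)\sqrt b}.
$$

Now (1) and (9), for the index with the smaller $L_j$, give

$$
\|v\|_{\Sigma_{\rm aug}}^2\le\frac{12L}{(1-\Delta_G)^2}\cdot\frac{\|u\|^2}{n}.
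$$

Add the two contributions and return to the original coordinates, where $\|\cdot\|_\Sigma\le\|\Sigma^{1/2}\bar\Sigma^{-1/2}\|\,\|\cdot\|_{\bar\Sigma}$. ∎

## C Necessity of the Restriction on $k$

This appendix is not used in the proofs above. It gives two examples in which the bounds, with the powers of $L$ stated in [9], fail without the condition $k+1\le c(\sigma_z)n$. Both use the augmentation $g(x)=x+\mathcal N(0,I)$, so that $C=D=I$, and standard Gaussian label noise.

**The index must be at most a fraction of $n$ that depends on $\sigma_z$.** Fix $q\in(0,1]$, and let $k=\lceil qn\rceil$ and $p=k+1$. For $s\ge1$, take

$$
\Sigma=\mathrm{diag}(sI_k,1/s),\qquad \theta=\sqrt s\,e_1,\qquad z=(q^{-1/2}\beta h,\ r).
$$

Here $\beta\sim\mathrm{Bernoulli}(q)$, $h\sim\mathcal N(0,I_k)$ and the random sign $r$ are independent. Then $\sigma_z\lesssim q^{-1/2}$, and $A_k$ always has condition number at most $2$. The claimed bounds are $O(1)$ for the bias and $O(\log n)$ for the variance, uniformly in $s$.

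Let $Z=X\Sigma^{-1/2}$ and $K=(Z^\top Z/n+\Sigma^{-1})^{-1}$. Then $\mathrm{Bias}=\|Ke_1\|^2$ and $\mathrm{Variance}=\|KZ^\top\varepsilon/n\|^2$. Let $m$ count the samples with $\beta=1$. For large $n$, the event $k\le m\le k+\sqrt n$ has probability bounded away from zero.

Given such an $m$, the first $k$ columns of $Z$ have Gram matrix $S/q$, where $S$ is a standard $k\times k$ Wishart matrix with $m$ degrees of freedom. As $s\to\infty$, we have $K\to\mathrm{diag}(qnS^{-1},0)$. Recall that $1/(u^\top S^{-1}u)\sim\chi^2_{m-k+1}$ for every fixed unit vector $u$. It follows that

$$
\lim_{s\to\infty}\mathrm{Bias}\ge\big(qn\,e_1^\top S^{-1}e_1\big)^2\overset d=\Big(\frac{qn}{\chi^2_{m-k+1}}\Big)^2,\qquad
\lim_{s\to\infty}\mathrm{Variance}\overset d=\frac{q\,\chi^2_k}{\chi^2_{m-k+1}} .
$$

With constant probability these are $\gtrsim q^2n$ and $\gtrsim q^2\sqrt n$. Both bounds therefore fail for large $n$ and $s$.

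**Even for $k=0$, the sample size must exceed a threshold that depends on $\sigma_z$.** Fix $n\ge10$, and take $\Sigma=I_p$ and $z=\zeta r$, where $r$ is a vector of independent signs. The independent scalar $\zeta$ equals $p^{-1/2}$ with probability $1-n^{-2}$, and otherwise takes the positive value that makes $\mathbb E\zeta^2=1$. Then $\sigma_z\lesssim n$, uniformly in $p$.

With probability at least $1-1/n$, all rows have norm $1$, so $A_0$ has condition number at most $2$. On this event $XX^\top\to I_n$ in probability as $p\to\infty$. The variance thus tends to $\|\varepsilon\|^2/(n+1)^2>0$, while its claimed bound, of order $np\log n/(n+p)^2$, tends to zero.
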